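# Sample Complexity of Clique-wise Coupled Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a network of agents can learn through clique-wise convex coupling. Each agent takes $m$ Gaussian measurements of its own vector in $\mathbb R^d$, and these vectors share an unknown subspace of dimension $r$. First, we consider convex regularizers that couple the vectors of at most $\omega$ agents at a time. Up to logarithmic factors, exact recovery requires $m\approx dr/\omega$, and the clique-wise trace norm attains this bound. Next, we allow arbitrary auxiliary variables and arbitrary convex terms with at most $q$ arguments each. For rank one, the optimal number of samples is then $m\approx d/\sqrt q$. Hence a formulation with polynomially many terms matches the centralized trace norm only if some term has nearly $d^2$ arguments. The main tool is a bound of order $q^{1/4}$ on a Gaussian width associated with any $q$-dimensional space of functions.

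## I. Introduction

Most distributed optimization problems couple the agents in pairs, as in consensus optimization and the network lasso [2]. Watanabe and Sakurama [1] introduced *clique-wise coupled problems*, in which a convex term may involve all the agents of a complete subgraph, and solved them by a distributed ADMM. Two of their applications go beyond pairwise coupling by seeking a low-rank matrix: robust PCA and multi-task learning. In both, a sum of trace norms over cliques takes the place of the trace norm of the whole matrix. They also note that handling a global coupling through auxiliary variables may enlarge the problem.

This raises two questions. What is gained by using larger cliques? Could a better choice of convex terms and auxiliary variables give the benefit of global coupling with small subproblems?

We answer both questions for multi-task learning. Agent $i\in\{1,\dots,n\}$ observes $b_i=\Psi_ix_i^\star\in\mathbb R^m$, and $X^\star=[x_1^\star,\dots,x_n^\star]\in\mathbb R^{d\times n}$ has rank $r$. The agents solve

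$$
\begin{array}{ll}
\underset{X,\,y_1,\dots,y_N}{\text{minimize}}&\displaystyle\sum_{l=1}^N g_l(y_l)\\[2mm]
\text{subject to}&(X,y_1,\dots,y_N)\in\mathcal L,\qquad \Psi_ix_i=b_i\quad\forall i .
\end{array}\tag{1}
$$

Here $\mathcal L$ is an affine subspace, and each $g_l:\mathbb R^{q_l}\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex. Neither depends on the data. We call $q=\max_lq_l$ the *size* of the formulation. It is the dimension of the largest proximal subproblem in the ADMM of [1]. Table I summarizes the results.

**Table I.** Optimal number of samples per agent, up to powers of $\log(dnN)$.

| Class of formulations | Samples | Attained by |
|---|---|---|
| Terms on the vectors of two agents | $d$ | No cooperation |
| Terms on the vectors of $\omega$ agents, $r\le\omega\le d$ | $dr/\omega$ | Clique-wise trace norm [1] |
| Any formulation of size $q\le\min(d,n)^2$, with $r=1$ | $d/\sqrt q$ | Block trace norm |

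Our contributions are the following. (a) When only the agents' own vectors are coupled, the benefit of cooperation is proportional to the clique size, and the regularizer of [1] is optimal (Theorem 1). (b) With auxiliary variables, we determine the trade-off between samples and size over all formulations (1) (Theorem 2). (c) The global trace norm cannot be approximated by polynomially many small convex terms of any kind (Proposition 2).

Upper bounds for this data model are known for centralized convex estimators [4], [5] and for nonconvex factorization [3]. Factorization is also the usual way to decentralize the trace norm [6]. Lower bounds for convex recovery have been proved for combinations of norms that promote several structures at once [7], [8]. Those bounds do not concern locality.

The closest work studies lifts of convex sets [9]. Saunderson [10] allows arbitrary convex cones and shows that an *exact* lift of the $d\times d$ positive semidefinite cone needs a factor of dimension at least $d$. Fawzi [11] and Song and Parrilo [12] treat approximate lifts, with polyhedral and semidefinite factors respectively. For semidefinite blocks of order $\sqrt q$, the mean-width bound in [12] already has our exponent $1/4$. Here the terms are arbitrary, and the formulation need not approximate any prescribed norm. For such terms, Euclidean estimates give only $m\gtrsim d/q$, which says nothing once $q\ge d$. Our proof uses hypercontractivity as in [11], [12], the polynomial device from Pisier's K-convexity estimate [13], and Talagrand's transport inequality [16].

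Section II collects the tools, and Section III describes the formulations. Section IV proves the main theorems, using lemmas from the Appendix. Section V applies them to the global trace norm, and Section VI concludes.

## II. Preliminaries

### A. Notation

The norm $\|\cdot\|$ is the Euclidean norm for vectors and tensors and the operator norm for matrices. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a set $\mathcal C$ of agents, $X_{\mathcal C}$ consists of the corresponding columns of $X$. The letter $G$ denotes a matrix with independent $N(0,1)$ entries, of size $d\times n$ unless the context indicates otherwise. We write $\mathbb E_{\mathcal S}$ for expectation conditioned on an event $\mathcal S$, and $H_j(u)$ for the Hermite tensor (Wick power) of order $j$.

The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters. Their values may change between occurrences. Unless stated otherwise,
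$$L=\log(8dnN).$$

### B. Gaussian Inequalities

We use the following facts, along with Gaussian concentration, chi-square tail bounds, and Chevet's inequality [18].

**(G1)** If $Y_1,Y_2$ are centered Gaussian and $\operatorname{Cov}Y_1\preceq\operatorname{Cov}Y_2$, then $\mathbb E\psi(Y_1)\le\mathbb E\psi(Y_2)$ for convex $\psi$. In particular, every seminorm $\vartheta$ satisfies $\vartheta(Z)\le2\|Z\|_F\,\mathbb E\vartheta(G)$. If $\psi_1,\dots,\psi_N$ are $\ell$-Lipschitz, then
$$\mathbb E\max_l\psi_l(G)\le\max_l\mathbb E\psi_l(G)+\ell\sqrt{2\log N}.$$

**(G2)** (Hypercontractivity [14].) A scalar or Euclidean vector $Q$ in the Wiener chaos of degree $j$ satisfies $\|Q\|_{L^s}\le(s-1)^{j/2}\|Q\|_{L^2}$ for $s\ge2$.

**(G3)** (Carbery–Wright [15].) A nonzero Gaussian polynomial $Q$ of degree at most two satisfies $\mathbb P(|Q|\le\eta\|Q\|_{L^2})\le C\sqrt\eta$. Hence $\mathbb E_{\mathcal S}|Q|\ge c_\delta\|Q\|_{L^2}$ whenever $\mathbb P(\mathcal S)\ge\delta$.

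**(G4)** (Talagrand [16].) A standard Gaussian vector conditioned on an event of probability $\pi$ can be coupled with an unconditioned one at mean squared distance at most $2\log(1/\pi)$.

**(G5)** (Matrix concentration [17].) A centered Gaussian $d\times n$ matrix $M$ with $\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|\le h$ satisfies $\mathbb P(\|M\|\ge s)\le(d+n)e^{-s^2/(2h)}$. If a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\kappa$, has mean $\theta I$, then its spectrum lies in $[\theta/2,2\theta]$ except with probability $2ke^{-\theta/(8\kappa)}$.

**(G6)** If a random matrix $S\succeq0$ satisfies $\mathbb ES\succeq\alpha I$ and $\mathbb ES^2\preceq\beta I$, then $\mathbb ES^{1/2}\succeq\alpha^{3/2}\beta^{-1/2}I$. This is Hölder's inequality for the averaged spectral measure at a unit vector. For $S=GG^\top$ with $G\in\mathbb R^{a\times k}$, we have $\mathbb ES=kI$ and $\mathbb ES^2=k(k+a+1)I$. Thus, if $a\le k$, then $\mathbb ES^{1/2}=\lambda I$ with $\lambda\ge\sqrt{k/3}$.

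## III. Formulation Description

### A. Direct Formulations

We call (1) a *direct formulation with clique size $\omega$* if $\mathcal L$ is given by $y_l=X_{\mathcal C_l}$, where $|\mathcal C_l|\le\omega$. The objective is then $\sum_lg_l(X_{\mathcal C_l})$. The network lasso has $\omega=2$. The clique-wise trace norm of [1] is
$$\sum_{l=1}^N\lambda_l\|X_{\mathcal C_l}\|_*,\qquad\lambda_l>0.\tag{2}$$

### B. Formulations with Auxiliary Variables

In general, $\mathcal L$ collects all the clique-wise linear constraints of [1], and agent-wise terms are counted among the $g_l$. Our lower bounds allow any $\mathcal L$, so they hold on every communication graph.

For an example, split the rows of $X$ as evenly as possible into $B=\lceil d/a\rceil$ blocks $X_1,\dots,X_B$, where $1\le a\le d$. The *block trace norm* is $\sum_b\|X_b\|_*$. By the variational formula of [19],
$$\|X_b\|_*=\min_{S\succeq0}\ \frac12\sum_{i=1}^n\Big(x_{i,b}^\top S^\dagger x_{i,b}+\frac1n\operatorname{tr}S\Big),\tag{3}$$
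where $x_{i,b}$ is column $i$ of $X_b$, and a summand is $+\infty$ unless $x_{i,b}\in\operatorname{range}S$. The minimum is attained at $S=(X_bX_b^\top)^{1/2}$.

Give each agent a copy of $S$ for each block, and require neighbors' copies to agree. On any connected graph, this expresses the block trace norm in the form (1) with $N=nB$ terms and size at most $2a^2$.

## IV. Sample Complexity Analysis

We use the following data model.

**Assumption 1.** $X^\star=UW^\top/\sqrt r$, where $U\in\mathbb R^{d\times r}$, $W\in\mathbb R^{n\times r}$, and $\Psi_1,\dots,\Psi_n\in\mathbb R^{m\times d}$ have independent $N(0,1)$ entries, and $m\ge1$.

Problem (1) *succeeds* if its optimal value is finite and attained, and every optimal solution has $X=X^\star$. The *sublevel sets* of the formulation are
$$\mathcal K_\tau=\Big\{X:\ \exists y,\ (X,y)\in\mathcal L,\ \textstyle\sum_lg_l(y_l)\le\tau\Big\}.$$

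We call a set $\mathcal K$ *$(\Lambda,\rho)$-thick* if there are a matrix $\bar X$ and a seminorm $\vartheta$ with
$$\|\bar X\|_F\le\rho,\qquad\mathbb E\vartheta(G)\le\Lambda,\qquad\{\bar X+Z:\vartheta(Z)\le1\}\subset\mathcal K .$$
Such a set contains typical noise matrices with entries of order $1/\Lambda$. Lemma 1 shows that one of these matrices fits the data unless $m\gtrsim d/\Lambda^2$. Both lower bounds therefore reduce to proving that a sublevel set containing many low-rank matrices is thick.

We begin with direct formulations.

**Theorem 1.** *Let Assumption 1 hold, and let $r\le\omega$ and $\delta\in(0,1)$.*

*(a) If $m\le c_\delta\,dr/(\omega L^3)$, every direct formulation with clique size $\omega$ and $N$ terms succeeds with probability at most $\delta$.*

*(b) Suppose that the cliques cover all the agents and have $\omega\le d$ members each. If $m\ge C_\delta L^3dr/\omega$, the formulation (2) succeeds with probability at least $1-\delta$.*

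*Proof.* For (b), apply Lemma 2 to each clique, with $a=d$ and with $L+\log(1/\delta)$ in place of $L$. With probability at least $1-\delta$, each $X^\star_{\mathcal C_l}$ uniquely minimizes its own term subject to the data. Then $X^\star$ uniquely minimizes the sum.

For (a), write $X=X^\star$, regard each $g_l$ as a function of the whole matrix, and put $R=\sum_lg_l$. Suppose that $\mathcal S=\{R(X)\le\tau\}$ has probability at least $\delta/2$. By Lemma 1, it suffices to show that $\mathcal K_\tau$ is $(C_\delta\sqrt{\omega L/r},C_\delta)$-thick.

Let $\bar X=\mathbb E_{\mathcal S}X$. The entries of $X$ are centered orthonormal random variables. Hence $\|\bar X\|_F\le C_\delta$, and (G3) gives
$$\min_{s\in\mathbb R}\mathbb E_{\mathcal S}|\langle A,X\rangle-s|\ge c_\delta\|A\|_F\qquad\forall A.\tag{4}$$
The left side is the support function of the compact convex set
$$\mathcal M=\{\mathbb E_{\mathcal S}[h\,(X-\bar X)]:\ 0\le h\le2,\ \mathbb E_{\mathcal S}h=1\}.$$
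Thus $\mathcal M$ contains the Frobenius ball of radius $c_\delta$.

*Step 1: the seminorm.* Each $g_l(X)$ is integrable on $\mathcal S$, because the $g_l$ have affine minorants and their sum is at most $\tau$. By Jensen's inequality, $g_l$ is finite on $\bar X+\mathcal M$, so it has a subgradient $A_l$ at $\bar X$. Define
$$\phi_l(Z)=g_l(\bar X+Z)-g_l(\bar X)-\langle A_l,Z\rangle\ge0,\qquad\gamma_l=\mathbb E_{\mathcal S}\phi_l(X-\bar X).$$
Then $\sum_l\gamma_l\le\gamma:=\tau-R(\bar X)$, and $\phi_l\le2\gamma_l$ on $\mathcal M$.

Let $\psi_l$ be the gauge of $\{\phi_l\le2\gamma_l\}$. It is sublinear and $C_\delta$-Lipschitz, and it depends only on the columns in $\mathcal C_l$. If $\gamma_l>0$, convexity gives $\psi_l\le\max\{1,\phi_l/(2\gamma_l)\}$. If $\gamma_l=0$, then $\psi_l(X-\bar X)\le1$ almost surely on $\mathcal S$. In both cases,
$$\mathbb E_{\mathcal S}\psi_l(X-\bar X)\le2.\tag{5}$$

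Put $A=\sum_lA_l$. On $\mathcal S$, the variable $\langle A,X-\bar X\rangle$ has mean zero and is at most $\gamma$. So (4) gives $\|A\|_F\le C_\delta\gamma$. Set
$$\vartheta(Z)=\max\Big\{4\max_l\psi_l(Z),\ 4\max_l\psi_l(-Z),\ 2|\langle A,Z\rangle|/\gamma\Big\},$$
omitting the last entry if $\gamma=0$. If $\vartheta(Z)\le1$, then $\phi_l(Z)\le\gamma_l/2$ for all $l$ and $\langle A,Z\rangle\le\gamma/2$. Hence $R(\bar X+Z)\le\tau$.

*Step 2: its Gaussian mean.* Fix $l$, let $k=\lceil\omega/r\rceil$, and let $V$ consist of the rows of $W/\sqrt r$ indexed by $\mathcal C_l$. Let $\pi(W)=\mathbb P(\mathcal S\mid W)$.

Under the law conditioned on $\mathcal S$, apply (G4) for each fixed $W$. This gives $U=U'+\Delta$, where $U'$ is standard Gaussian and independent of $W$, and $\mathbb E_{\mathcal S}[\|\Delta\|_F^2\mid W]\le2\log(1/\pi(W))$. Since $\pi\log(1/\pi)\le1$,
$$\mathbb E_{\mathcal S}\|\Delta V^\top\|_F^2\le C_\delta\,\mathbb E\|V\|^2\le C_\delta k .$$
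Therefore $(X-\bar X)_{\mathcal C_l}=U'V^\top+\Xi$, where $\Xi$ is centered and has second moment at most $C_\delta k$. Adding $k$ independent copies and using (5), we obtain
$$\mathbb E\,\psi_l\Big(\sum_{j=1}^kU_j'V_j^\top\Big)\le2k+C_\delta\sqrt{k\cdot k}\le C_\delta k .$$

The sum has the law of $GS^{1/2}$, where $S=\sum_jV_jV_j^\top$ is independent of $G$. By (G3), $\mathbb ES\succeq c_\delta kI$. Each $V_j$ has density at most $2/\delta$ with respect to its unconditioned law, so the moments in (G6) give $\mathbb ES^2\preceq C_\delta k^2I$. Thus $\mathbb ES^{1/2}\succeq c_\delta\sqrt k\,I$.

Jensen's inequality and (G1) now yield $\mathbb E\psi_l(G)\le C_\delta\sqrt k$. Applying (G1) once more gives $\mathbb E\vartheta(G)\le C_\delta(\sqrt k+\sqrt L)\le C_\delta\sqrt{\omega L/r}$. ∎

**Remark 1.** Taking $\omega=\max(2,r)$ shows that direct pairwise formulations need $c_\delta d/L^3$ samples per agent, even on the complete graph. An isolated agent needs only $d$.

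With auxiliary variables, the clique size no longer limits what can be learned, as (3) shows. The next theorem identifies the size as the limiting resource.

**Theorem 2.** *Let Assumption 1 hold, and let $\delta\in(0,1)$.*

*(a) Let $r=1$. If $m\le c_\delta\,d/(\sqrt q\,L^{10})$, every formulation (1) with $N$ terms and size at most $q$ succeeds with probability at most $\delta$.*

*(b) Let $2\le q\le\min(d,n)^2$. On every connected graph, there is a formulation of size at most $q$ with $N\le dn$ that succeeds with probability at least $1-\delta$ whenever $m\ge C_\delta L^3dr/\sqrt q$.*

*Proof.* For (b), use (3) with $a=\lfloor\sqrt{q/2}\rfloor$. Apply Lemma 2 with $\omega=n$ and with $L+\log(1/\delta)$ in place of $L$. Part (a) is vacuous if $q>d^2$. Otherwise it follows from Lemma 1 and the proposition below. ∎

**Proposition 1.** *Let $\mathcal K$ be a sublevel set of a formulation with $N$ terms and size at most $q\le d^2$. Let $u\in\mathbb R^d$ and $w\in\mathbb R^n$ be independent standard Gaussian vectors. If $\mathbb P(uw^\top\in\mathcal K)\ge\delta$, then $\mathcal K$ is $(C_\delta q^{1/4}L^4,C_\delta)$-thick.*

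*Proof.* We construct a signed average of lifted points that satisfies every convex constraint.

By passing to epigraphs, we may describe $\mathcal K$ as the set of $X$ for which some $(y_0,\dots,y_N)$ satisfies affine equations with $X$ and the constraints $y_l\in\mathcal D_l$. Each $\mathcal D_l$ is a closed convex set in a space of dimension at most $q+1$.

Write $x=(u,w)$ and $X=uw^\top$. For $X\in\mathcal K$, let $y(x)$ be its lift of minimum norm, which is a Borel function. Choose an event $\mathcal S$ of probability $P\ge\delta/2$ on which $X\in\mathcal K$, the lift $y(x)$ is bounded, and $\|X\|_F\le2\sqrt{dn/\delta}$. Let $X_{\mathcal S}$ and $\Sigma$ be the mean and covariance operator of $X$ given $\mathcal S$. As in (4), $\|X_{\mathcal S}\|_F\le C_\delta$ and $\Sigma\succeq c_\delta I$.

Let $\mathcal V_l$ be the space of functions $\mathbf 1_{\mathcal S}(x)\,\alpha(y_l(x))$ with $\alpha$ affine. Its dimension is at most $q+2$. Choose $\dim\mathcal V_l$ points of $\mathcal S$ at which the evaluation determinant of a basis has at least half its largest possible modulus. Let $\nu$ be the sum of unit masses at these points, over all $l$. Cramer's rule gives
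$$\sup|f|\le2\int|f|\,d\nu\qquad(f\in\mathcal V_l).\tag{6}$$
The total mass $|\nu|$ is at most $(N+1)(q+2)$. Put $\varepsilon=1/(|\nu|\sqrt{dn})$, so that $2/\varepsilon\le e^{4L}$. Define
$$\mathcal F_l=\{f\in\mathcal V_l:0\le f\le e^{4L},\ \mathbb Ef\le1\},\qquad\hat f=\mathbb E[f\,uw^\top],$$
$$\vartheta(Z)=\frac4{P^2}\max_l\max_{f\in\mathcal F_l}|\langle\hat f,\Sigma^{-1}Z\rangle| .$$
Lemma 4, with parameters $q+2$ and $4L$, and (G1) give $\mathbb E\vartheta(G)\le C_\delta q^{1/4}L^4$.

Now let $\vartheta(Z)\le1$ and $\lambda_0=1+\varepsilon|\nu|\le2$. Consider the signed measure
$$d\lambda=\big(1+\lambda_0\langle\Sigma^{-1}Z,X-X_{\mathcal S}\rangle\big)\,d\mathbb P_{\mathcal S}+\varepsilon\,d\nu .$$
It has total mass $\lambda_0$, and
$$\frac1{\lambda_0}\int X\,d\lambda=\bar X+Z,\qquad\bar X:=\frac1{\lambda_0}\Big(X_{\mathcal S}+\varepsilon\int X\,d\nu\Big),\qquad\|\bar X\|_F\le C_\delta .$$

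We claim that $\int f\,d\lambda\ge0$ for every nonnegative $f\in\mathcal V_l$. For $f\ne0$, normalize so that $\mathbb Ef+\varepsilon\int f\,d\nu=1$. Then $f\in\mathcal F_l$ by (6). Since also $\mathbf 1_{\mathcal S}\in\mathcal F_l$,
$$\int f\,d\lambda\ge1+\lambda_0\Big\langle\Sigma^{-1}Z,\ \frac{\hat f}{P}-\frac{\mathbb Ef}{P^2}\,\widehat{\mathbf 1_{\mathcal S}}\Big\rangle\ge1-\vartheta(Z)\ge0 .$$

Set $\bar y=\lambda_0^{-1}\int y\,d\lambda$. The pair $(\bar X+Z,\bar y)$ satisfies the affine equations, since it is an affine combination of solutions. By the claim, every affine function that is nonnegative on $\mathcal D_l$ is nonnegative at $\bar y_l$. Hence $\bar y_l\in\mathcal D_l$ for all $l$, and $\bar X+Z\in\mathcal K$. ∎

## V. Application to the Global Trace Norm

### A. The Cost of Removing a Global Coupling

Let $r=1$ and $n\ge d$, with $n$ and $N$ polynomial in $d$. By Lemma 2, the global trace norm needs only polylogarithmically many samples per agent. By Theorem 2, any formulation (1) with this performance has a term with at least $d^2/\operatorname{polylog}d$ arguments. Thus the $d\times d$ matrix variable in (3) is essentially unavoidable. If every term has $O(d)$ arguments, the best possible number of samples is $\sqrt d$, up to logarithms.

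The obstruction can also be stated without reference to data.

**Proposition 2.** *Let $R(X)=\inf\{\sum_lg_l(y_l):(X,y)\in\mathcal L\}$ come from a formulation with $N$ terms and size at most $q\le d^2$. If $\|X\|_*\le R(X)\le\kappa\|X\|_*$ for all $X$, then*
$$\kappa\ge c\sqrt{\min(d,n)}\,/\,(q^{1/4}L^4).$$

*Proof.* For $\tau=2\kappa\sqrt{dn}$, the set $\mathcal K_\tau$ contains $uw^\top$ with probability at least $3/4$. By Proposition 1, it contains both matrices $\bar X\pm G/(4\Lambda)$ with probability at least $3/4$, where $\Lambda=Cq^{1/4}L^4$. On that event, $\|G\|_*\le4\Lambda\tau$. With probability at least $1/2$, we also have $\|G\|_*\ge\|G\|_F^2/\|G\|\ge c\sqrt{dn\min(d,n)}$. The two events intersect, which proves the bound. ∎

### B. Comparison with Factorization

For $r=1$ and $n\ge d$, the nonconvex constraints $x_i=w_iu$, with consensus on $u$, use only $O(d)$ variables per agent. They determine $X^\star=u^\star w^{\star\top}$ from $m=2$ samples. Indeed, if $b_i^\perp\in\mathbb R^2$ is a unit vector orthogonal to $b_i$, then $u$ must be orthogonal to each $\Psi_i^\top b_i^\perp$. These are independent Gaussian vectors in $(u^\star)^\perp$, so they determine $u$ up to scale.

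**Remark 2.** The orthogonality conditions just used are linear, but they depend on the data. Hence the lower bounds need the hypothesis that the data enter (1) only through the fit of $x_i$, as they do in the multi-task formulation of [1]. The bounds concern the size of a formulation. They do not limit the communication of arbitrary algorithms.

## VI. Conclusion

We determined, up to logarithmic factors, the sample complexity of low-rank recovery by clique-wise convex coupling. It is $dr/\omega$ for direct formulations, where the clique-wise trace norm is optimal. For general formulations and rank one, it is $d/\sqrt q$. Two questions remain open: whether the factor $r$ in Theorem 2(b) is necessary, and whether the lower bounds extend to approximate recovery from noisy data.

## Appendix: Supporting Lemmas

The first lemma turns thickness into failure of recovery.

**Lemma 1.** *Let Assumption 1 hold, and let $\Lambda\ge1$. Suppose that every $\mathcal K_\tau$ with $\mathbb P(X^\star\in\mathcal K_\tau)\ge\delta/2$ is $(\Lambda,\rho)$-thick. If $m\le c_{\delta,\rho}\,d/(\Lambda L)^2$, then (1) succeeds with probability at most $\delta$.*

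*Proof.* Suppose otherwise, and let $\tau$ be a median of the optimal value conditioned on success. Then $\mathcal K_\tau$ is thick, say with $\bar X$ and $\vartheta$. Moreover, with probability above $\delta/2$, the problem succeeds with value at least $\tau$. On that event, no matrix in $\mathcal K_\tau\setminus\{X^\star\}$ fits the data. We reach a contradiction by finding such a matrix with probability at least $1-\delta/2$.

Let $P_i$ project onto the row space of $\Psi_i$, and set
$$\beta_i=\frac{\|P_ix_i^\star\|^2}{\|x_i^\star\|^2},\qquad z_i=\frac{P_ix_i^\star-\beta_ix_i^\star}{1-\beta_i}.$$
Then $P_iz_i=P_ix_i^\star$, $z_i\perp x_i^\star$, and $\|z_i\|^2=\|x_i^\star\|^2\beta_i/(1-\beta_i)$. With $Z=[z_i]_i$ and $Z'=[P_i\bar x_i]_i$, the matrix $\tilde X=\bar X+Z-Z'$ fits the data.

We have $\|x_i^\star\|^2\sim\chi_d^2\chi_r^2/r$ and $\beta_i/(1-\beta_i)\sim\chi_m^2/\chi_{d-m}^2$. The hypothesis forces $d\ge L^2/c_{\delta,\rho}$. Hence $\max_i\|z_i\|\le C_\delta L\sqrt m$, except with probability $\delta/10$.

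Given $X^\star$ and the $\beta_i$, the directions of the $z_i$ are independent and uniform in $(x_i^\star)^\perp$. Realize them as the directions of the projections of the columns $g_i$ of $G$. Given these directions, the mean of $g_i$ is parallel to $z_i$ and has norm at least $\sqrt d/2$. On the above event, Jensen's inequality and (G1) therefore bound the conditional mean of $\vartheta(Z)$ by $C_\delta L\Lambda\sqrt{m/d}$.

Also, $\mathbb E\vartheta(Z')\le2\Lambda\,\mathbb E\|Z'\|_F\le2\Lambda\rho\sqrt{m/d}$. For small $c_{\delta,\rho}$, Markov's inequality gives $\tilde X\in\mathcal K_\tau$, except with total probability $3\delta/10$.

Finally, $Z\perp X^\star$ implies $\|\tilde X-X^\star\|_F\ge\|X^\star\|_F-\rho$. Since $d\ge1/c_{\delta,\rho}$, this is positive except with probability $\delta/10$. ∎

The next lemma gives both upper bounds. It follows the dual certificate method of [20].

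**Lemma 2.** *Let Assumption 1 hold with $\omega$ agents, and let $1\le a\le d$ and $L\ge\log(8d\omega)$. If*
$$m\ge CL^3dr\,(1/a+1/\omega),$$
*then, with probability at least $1-e^{-L}$, $X^\star$ is the unique minimizer of $\sum_b\|X_b\|_*$ subject to the data.*

*Proof.* The case $m\ge d$ is trivial. Otherwise, for large $C$, every block has at least $r$ rows, $\omega\ge r$, and $Br\le m/100$. Below, *likely* means with failure probability at most $e^{-2L}$. There are fewer than eight such events.

Let $V\in\mathbb R^{\omega\times r}$ be an orthonormal basis of the range of $W$, with rows $v_i^\top$. The polar factor of $X_b^\star$ is $Q_bV^\top$, where $Q_b^\top Q_b=I$. Stack the $Q_b$ into $Q\in\mathbb R^{d\times r}$, and let $\mathcal U=\bigoplus_b\operatorname{range}Q_b$, which has dimension $Br$. Let $\Psi_i^\parallel$ and $\Psi_i^\perp$ be the restrictions of $\Psi_i$ to $\mathcal U$ and $\mathcal U^\perp$.

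It is likely that $\|v_i\|^2\le\kappa:=CLr/\omega$ and $\sigma_{\min}(\Psi_i^\parallel)\ge\sqrt m/2$ for all $i$. Condition on $X^\star$ and the $\Psi_i^\parallel$. The minimum-norm solution of $\Psi_i^{\parallel\top}\lambda_i=Qv_i$ then satisfies $\|\lambda_i\|^2\le s^2:=4B\kappa/m$.

Put $g_i=\Psi_i^{\perp\top}\lambda_i$, which is $N(0,\|\lambda_i\|^2I)$ on $\mathcal U^\perp$. Let $P_i$ project onto $\Psi_i^{\perp\top}(\ker\Psi_i^{\parallel\top})$. This is a uniformly random subspace of $\mathcal U^\perp$ of dimension $m'=m-Br$, independent of $g_i$. The row space of $\Psi_i$ contains both this subspace and $Qv_i+g_i$.

On matrices $\Theta$ with $r$ columns in $\mathcal U^\perp$, define
$$\mathcal A\Theta=[P_i\Theta v_i]_i,\qquad\mathcal H\Theta=\mathcal A^*\mathcal A\Theta=\sum_iP_i\Theta v_iv_i^\top .$$
Then $\mathbb E\mathcal H=\theta I$ with $\theta=m'/(d-Br)$. By (G5), it is likely that $\frac\theta2I\preceq\mathcal H\preceq2\theta I$. Set
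$$Y=[g_i]_i+\mathcal A\Theta,\qquad\Theta=-\mathcal H^{-1}\sum_ig_iv_i^\top .$$
Then $YV=0$, and column $i$ of $QV^\top+Y$ lies in the row space of $\Psi_i$.

We next bound the row blocks $Y_b$. Given the $P_i$, the matrix $\Theta$ is centered Gaussian with covariance at most $(4s^2/\theta^2)I$. For a standard Gaussian $\Theta_0$ and $Y_0=\mathcal A\Theta_0$,
$$\mathbb EY_0Y_0^\top=\sum_i\|v_i\|^2P_i\preceq2r\theta I,\qquad\mathbb E\|Y_0z\|^2\le\|\mathcal A\|^2\sum_iz_i^2\|P_i\|_F^2\le2\theta m'\|z\|^2 .$$
The first bound holds because the sum is a partial trace of $\mathcal H$. Consequently, $\|\mathbb EY^\top Y\|\le Cs^2d$ and $\|\mathbb EYY^\top\|\le Cs^2(d+\omega)$. It is therefore likely that
$$\|Y\|\le Cs\sqrt{L(d+\omega)},\qquad\|Y\|_F\le Cs\sqrt{Ld\omega}.$$

The law of $Y$ and these events are invariant under orthogonal maps of $\mathcal U^\perp$. We may thus replace $Y$ by $OY$, where $O$ is the polar factor of an independent square Gaussian matrix on $\mathcal U^\perp$. Jensen's inequality and (G6) compare $O$ with that Gaussian matrix. Together with Chevet's inequality and concentration, they give, for fixed $Y$ and $p\ge1$,
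$$\big(\mathbb E\|(OY)_b\|^p\big)^{1/p}\le\frac C{\sqrt d}\big((\sqrt a+\sqrt p)\|Y\|+\|Y\|_F\big).$$
Taking $p=3L$ shows that it is likely that $\max_b\|Y_b\|\le CsL\sqrt{a+\omega}<1$.

Now let $H$ satisfy $\Psi_ih_i=0$ for all $i$, and put $H^\perp=P_{\mathcal U^\perp}H(I-VV^\top)$. Then $\langle QV^\top,H\rangle=-\langle Y,H^\perp\rangle$. The subgradient inequality for the trace norm gives
$$\sum_b\|X_b^\star+H_b\|_*\ge\sum_b\|X_b^\star\|_*+\sum_b(1-\|Y_b\|)\|H_b^\perp\|_* .$$
So any minimizer has $H^\perp=0$, that is, $P_{\mathcal U^\perp}H=\Theta'V^\top$ for some $\Theta'$. Since $P_ih_i=0$, we get $\mathcal A\Theta'=0$ and hence $\Theta'=0$. Each $\Psi_i$ is injective on $\mathcal U$, so $H=0$. ∎

We need one moment estimate before the main lemma.

**Lemma 3.** *Let $\xi$ be standard Gaussian in $\mathbb R^p$ with $p\le q$. Let $\Pi$ be an orthogonal projection of rank at most $q$ on $(\mathbb R^p)^{\otimes j}$, where $j\ge1$. Then*
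$$\|\Pi\xi^{\otimes j}\|_{L^{1+\sqrt q}}\le\sqrt q\,(2\sqrt j\,q^{1/4})^j.$$
*If $j$ is even, then also $\|\Pi\xi^{\otimes j}\|_{L^2}\le(2\sqrt j\,q^{1/4})^j$.*

*Proof.* By Wick's formula, $\xi^{\otimes j}$ is a sum of index permutations $Y$ of the tensors $I^{\otimes i}\otimes H_\ell(\xi)$ with $\ell=j-2i$. For each $i$, there are $\binom j{2i}(2i-1)!!$ such terms.

If $\ell=0$, then $\|Y\|\le q^{j/4}$. If $\ell\ge1$, the covariance of $Y$ is at most $p^i\ell!\,I$, so
$$\|\Pi Y\|_{L^2}\le\sqrt{\ell!}\,q^{(i+1)/2}.$$
For even $j$, we then have $\ell\ge2$, and this is at most $\sqrt{\ell!}\,q^{j/4}$. For any $j$, (G2) gives $\|\Pi Y\|_{L^{1+\sqrt q}}\le\sqrt q\sqrt{\ell!}\,q^{j/4}$. Sum over the terms, using $(2i-1)!!\sqrt{\ell!}\le j^{j/2}$ and $\sum_i\binom j{2i}\le2^j$. ∎

The following lemma is the core of Theorem 2. Its first assertion alone would bound the width only by $eL\sqrt q$.

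**Lemma 4.** *Let $x=(u,w)$ be standard Gaussian in $\mathbb R^d\times\mathbb R^n$. Let $\mathcal V$ be a linear space of bounded Borel functions of $x$ with $\dim\mathcal V\le q$, and let $L\ge\log(8qdn)$. Put*
$$\mathcal F=\{f\in\mathcal V:0\le f\le e^L,\ \mathbb Ef\le1\},\qquad\hat f=\mathbb E[f\,uw^\top].$$
*Then $\|\hat f\|_F\le eL$ for all $f\in\mathcal F$, and*
$$\mathbb E\max_{f\in\mathcal F}\langle\hat f,G\rangle\le Cq^{1/4}L^4 .$$

*Proof.* Any function with $0\le f\le e^L$ and $\mathbb Ef\le1$ has $\|f\|_{L^{1+1/L}}\le e$. For a unit tensor $A$, the polynomial $\langle A,H_j(u)\otimes H_j(w)\rangle$ lies in the chaos of degree $2j$ and has $L^2$ norm at most $j!$. Hölder's inequality and (G2) give
$$\|\mathbb E[f\,H_j(u)\otimes H_j(w)]\|\le e\,j!\,L^j.\tag{7}$$
The case $j=1$ is the first assertion.

Fix $D=\lceil C_1L\rceil$, with $C_1$ so large that
$$10D\sqrt q\,e^L\,2^{-D}\le1.\tag{8}$$

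*Step 1: reduction to equal singular values.* Choose a measurable maximizer $f_G\in\mathcal F$, and define the operator $TZ=\mathbb E[\langle G,Z\rangle\hat f_G]$ on $\mathbb R^{d\times n}$. It has rank at most $q$, and the quantity to be bounded is $\operatorname{tr}T$. Assume $T\ne0$.

Take a singular value decomposition $TZ_s=\sigma_sA_s$ with $\sigma_1\ge\sigma_2\ge\cdots$. Choose $p$ maximizing $p\sigma_p$, and put $\sigma=\sigma_p$. Since $\sum_{s\le q}1/s\le L$, we have $\operatorname{tr}T\le Lp\sigma$. It remains to prove
$$p\sigma\le Cq^{1/4}L^3.\tag{9}$$

For $s\le p$, let $\theta_s=\sigma/\sigma_s$ and $\xi_s=\theta_s\langle Z_s,G\rangle+\sqrt{1-\theta_s^2}\,\zeta_s$, where $\zeta$ is an independent standard Gaussian vector. Then $\xi$ is standard Gaussian in $\mathbb R^p$. The function $f_\xi=\mathbb E[f_G\mid\xi]$ belongs to the compact convex set $\mathcal F$, and
$$\mathbb E[\xi_s\hat f_\xi]=\sigma A_s.\tag{10}$$

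Set $h=\sqrt q\,L^2$. Let $P$ and $P'$ be the spectral projections of $\sum_{s\le p}A_sA_s^\top$ and $\sum_{s\le p}A_s^\top A_s$ onto the eigenvalues above $h$. Both have rank at most $p/h$. At least one of the choices
$$A_s'=(I-P)A_s(I-P'),\qquad A_s'=PA_s,\qquad A_s'=A_sP'$$
satisfies $\sum_{s\le p}\|A_s'\|_F^2\ge p/3$. For that choice, put $M(\xi)=\sum_s\xi_sA_s'$, and note that $\|M(\xi)\|_F\le\|\xi\|$. Step 2 treats the first choice, and Step 3 treats the second. The third follows by exchanging $u$ and $w$.

*Step 2: the spread case.* We correlate $u$ and $w$ through $M(\xi)$. The even-order effects on $f_\xi$ are small, and positivity then limits the first-order effect.

Let $t=c_0q^{-1/4}L^{-3/2}$, with $c_0$ small in terms of $C_1$, and let
$$\Omega=\{\xi:\ t\|M(\xi)\|\le1/2,\ t^2\|\xi\|^2\le\sqrt q\}.$$
Both variance parameters of $M(\xi)$ are at most $h$. By (G5) and a chi-square bound, $\mathbb P(\Omega^c)\le2e^{-L}\le1/q$.

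For $\|Z\|\le1/2$, let $\mu_Z$ be the Gaussian law of $(u,w)$ with standard marginals and $\mathbb E\,uw^\top=Z$. Diagonalizing $Z$ gives
$$\int\Big(\frac{d\mu_Z}{d\mu_0}\Big)^2d\mu_0=\det(I-Z^\top Z)^{-1}\le e^{2\|Z\|_F^2}.\tag{11}$$

Smooth each $f$ by setting $\tilde f(x)=\mathbb Ef((x+x')/\sqrt2)$, with $x'$ standard Gaussian. Write $\nabla^{(j)}=\nabla_u^j\nabla_w^j$. For $f\in\mathcal F$, Gaussian integration by parts and (7) give
$$\|\nabla^{(j)}\tilde f(x)\|\le j!\,e^L,\qquad\|\mathbb E\nabla^{(j)}\tilde f\|\le e\,j!\,L^j,\qquad\mathbb E\nabla^{(1)}\tilde f=\hat f/2.\tag{12}$$

For $|\rho|\le1$, define
$$\phi(\rho)=\mathbb E\Big[\mathbf 1_\Omega\int\tilde f_\xi\,d\mu_{\rho tM(\xi)}\Big]\ge0 .$$
Differentiation with respect to the covariance yields
$$\phi^{(j)}(\rho)=t^j\,\mathbb E\Big[\mathbf 1_\Omega\int\big\langle\xi^{\otimes j},(M^*)^{\otimes j}\nabla^{(j)}\tilde f_\xi\big\rangle\,d\mu_{\rho tM(\xi)}\Big],$$
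where $M^*$ is the adjoint of the contraction $M$.

Let $a_j=\phi^{(j)}(0)/j!$, so that $0\le a_0\le1$. As $f$ ranges over $\mathcal V$, the tensors $(M^*)^{\otimes j}\mathbb E\nabla^{(j)}\tilde f$ lie in a fixed subspace of dimension at most $q$. Lemma 3 and (12) therefore give, for even $j$ with $2\le j\le D$,
$$|a_j|\le e\,(2tL\sqrt j\,q^{1/4})^j\le e\,2^{-j}.\tag{13}$$

For the Taylor remainder, take $j=D+1$. Let $\Pi_x$ project onto $\{(M^*)^{\otimes j}\nabla^{(j)}\tilde f(x):f\in\mathcal V\}$, which does not depend on $\xi$. With $\xi$ and $x$ independent and standard Gaussian,
$$\frac{|\phi^{(j)}(\rho)|}{j!}\le t^je^L\,\mathbb E\big[\varpi\,\|\Pi_x\xi^{\otimes j}\|\big],\qquad\varpi=\mathbf 1_\Omega\frac{d\mu_{\rho tM(\xi)}}{d\mu_0}(x).$$
Here $\|\varpi\|_{L^1}\le1$, and (11) gives $\|\varpi\|_{L^2}\le e^{\sqrt q}$. Let $s=1+\sqrt q$, with conjugate exponent $s'$. By interpolation, $\|\varpi\|_{L^{s'}}\le e^{2\sqrt q/s}\le e^2$. Hölder's inequality, Lemma 3, and (8) now give
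$$|\phi^{(j)}(\rho)|/j!\le e^{L+2}\sqrt q\,2^{-D}\le1.$$
Thus $\phi$ is within $1$ of its Taylor polynomial of degree $D$ on $[-1,1]$.

By (13), $\phi(\rho)+\phi(-\rho)\le C$. Both summands are nonnegative, so $\phi$ and its Taylor polynomial are bounded by $C$ on $[-1,1]$. Bernstein's polynomial inequality gives $|a_1|\le CD$. On the other hand, (10) and (12) give
$$\frac{2a_1}t=\mathbb E\big[\mathbf 1_\Omega\langle\hat f_\xi,M(\xi)\rangle\big]\ge\frac{\sigma p}3-eL\sqrt{p\,\mathbb P(\Omega^c)}\ge\frac{\sigma p}3-eL .$$
Hence $p\sigma\le Cq^{1/4}L^{5/2}$, which implies (9).

*Step 3: the concentrated case.* Now $A_s'=PA_s$ and $1\le a:=\operatorname{rank}P\le p/h\le\sqrt q$. Average all functions over $(I-P)u$, and identify the range of $P$ with $\mathbb R^a$. We may then assume that $u\in\mathbb R^a$. By (10), the Hermite component of $K(\xi,u,w):=f_\xi(u,w)$ of degree $(1,1,1)$ is $\sigma\,u^\top M(\xi)w$.

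*(i) A nonnegative majorant.* We use the device of [13]. By Bernstein's inequality and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2D$, that represents differentiation at zero on polynomials of degree at most $D$. Its first moment is $1$. All its other moments have modulus at most $2D\,2^{-D}$.

Let $\mathcal T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,z')$, with $z'$ standard Gaussian. This operator multiplies Hermite components of degree $j$ by $\rho^j$. Applying $\int\mathcal T_\rho\,d\nu$ to $K$ in each of $\xi,u,w$ produces $\sigma u^\top M(\xi)w+K_0$, where $\|K_0\|_{L^2}\le2D\,2^{-D}e^L$. Applying $\int\mathcal T_\rho\,d|\nu|$ instead produces a kernel $\bar K$ with
$$\sigma|u^\top M(\xi)w|\le\bar K+|K_0|,\qquad0\le\bar K\le(2D)^3e^L,\qquad\mathbb E\bar K\le(2D)^3.\tag{14}$$

The functions $\bar K(\xi,\cdot)$ lie in a fixed space $\bar{\mathcal V}$ of bounded functions, of dimension at most $q$. The functions $K_0(\xi,\cdot)$ lie in a fixed space of continuous, square-integrable functions, of dimension at most $2q$. Expand $K_0$ in an orthonormal basis of that space and apply Cauchy–Schwarz. For *every* coupling of a standard Gaussian $\xi$ with a standard Gaussian $x$, this gives
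$$\mathbb E|K_0(\xi,x)|\le\sqrt{2q}\,\|K_0\|_{L^2}\le1.\tag{15}$$

*(ii) A short summary of a sample.* Let $k=\lceil C_2\sqrt q\rceil\ge a$, where $C_2\ge3$ will be chosen below. Draw independent standard Gaussian pairs $x_j=(u_j,w_j)$ for $j\le k$, and put $\mathbf U=[u_j]_j$ and $\mathbf W=[w_j]_j$.

The functional $f\mapsto\frac1k\sum_jf(x_j)$ lies in the unit ball of the dual of $(\bar{\mathcal V},\|\cdot\|_\infty)$. This ball has a net of radius $(2D)^{-3}e^{-L}$ with at most $e^{CqL}$ points. Let $J$ be the nearest net point. For every $\xi$, the value $J(\bar K(\xi,\cdot))$ is within $1$ of $\frac1k\sum_j\bar K(\xi,x_j)$.

Suppose that $\xi$ is standard Gaussian and independent of $J$, though possibly dependent on the sample. Replacing $\xi$ by an independent copy leaves the mean of $J(\bar K(\xi,\cdot))$ unchanged. Hence $\mathbb E\frac1k\sum_j\bar K(\xi,x_j)\le(2D)^3+2$. By (14) and (15),
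$$\sigma\,\mathbb E\sum_{j=1}^k|u_j^\top M(\xi)w_j|\le CkL^3.\tag{16}$$

*(iii) A choice of $\xi$ correlated with the sample.* Apply (G4) to $\mathbf W$ conditionally on $(\mathbf U,J)$. This gives a standard Gaussian $\mathbf W'$, independent of $(\mathbf U,J)$. Since $J$ takes at most $e^{CqL}$ values,
$$\mathbb E[\|\mathbf W-\mathbf W'\|_F^2\mid\mathbf U]\le CqL .$$

Take independent random signs $\epsilon_j$. Write $\mathbf U=S^{1/2}O$, where $S=\mathbf U\mathbf U^\top$ and $OO^\top=I_a$. With a fresh standard Gaussian $\zeta$, set
$$G'=O\operatorname{diag}(\epsilon)\mathbf W'^\top,\qquad\xi=M^*G'+(I-M^*M)^{1/2}\zeta .$$
Both $G'$ and $\xi$ are standard Gaussian, and the pair is independent of $(\mathbf U,J)$. So (16) applies. Moreover,
$$\sum_j\epsilon_ju_jw_j^\top=S^{1/2}G'+\Delta,\qquad\Delta=\sum_j\epsilon_ju_j(w_j-w_j')^\top .$$

By (G6),
$$\mathbb E\langle M(\xi),S^{1/2}G'\rangle\ge\sqrt{k/3}\,\sum_s\|A_s'\|_F^2\ge p\sqrt k/6 .$$
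Averaging over the signs, and using $a\le p/(\sqrt q\,L^2)$, we also obtain
$$\mathbb E\|\Delta\|_F^2\le CqL\,\mathbb E\max_j\|u_j\|^2\le CqL\,a\log(ek)\le Cp\sqrt q\,\log C_2 .$$
Therefore $|\mathbb E\langle M(\xi),\Delta\rangle|\le Cp\,q^{1/4}\sqrt{\log C_2}$, which is at most $p\sqrt k/12$ when $C_2$ is large.

The left side of (16) is thus at least $\sigma p\sqrt k/12$. This gives $p\sigma\le C\sqrt k\,L^3$ and proves (9). ∎
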